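# Optimal two-means ignores a weak independent coordinate: a short proof of the phase transition under coarse supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Oban (2026) proved that the optimal two-means partition of a two-subclass Gaussian model loses the fine label as the leading nuisance variance λ grows relative to the semantic variance v. We prove this theorem in full by one decomposition of the variance of the cluster indicator. Whenever the optimal gain exceeds v, the optimal cluster is exactly independent of the semantic coordinate and the label, for any distributions with finite variance. In the Gaussian model this happens once λ > πv/2, so the two quantities that the theorem estimates equal 0 and 1/2. A separate calculation, not needed for that proof, locates the transition exactly and proves the companion whitening theorem without its restriction on the separation.

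**Keywords** k-means · principal points · coarse supervision · law of total variance · whitening

## 1 Introduction

A feature vector can reveal a subclass to a linear classifier and conceal it from k-means. Oban (2026) models this with one coordinate that carries the subclass and independent nuisance in the others. The main result there, Theorem 1, bounds the semantic component of the optimal two-means normal by $O(\lambda^{-1/2})$ and the advantage over guessing by $O(\lambda^{-1})$. Its proof allows the optimal hyperplane to be oblique, bounds the tilt, and converts the tilt into an error bound by Gaussian estimates.

These estimates can be avoided, because wherever the theorem's bounds are non-trivial there is no tilt.

**One inequality.** Freeze the semantic coordinate. What remains of an optimal partition is a split of the nuisance alone, which cannot beat the optimum. Each unit of the cluster indicator's variance that is spent on the nuisance therefore earns at most the optimal gain, and each unit spent on the semantic coordinate earns at most $v$. If the optimal gain exceeds $v$, nothing can be spent on the semantic coordinate.

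**Contributions.** (i) Proposition 1 makes this argument precise, and Theorem 1 follows at once. The whole proof is in Sections 3, 4.1 and 4.2. (ii) Independently, Proposition 2 finds every optimal partition at every λ, which gives the whitening theorem at every separation. Table 1 lists the results.

**Table 1.** Results and their origin. Theorems 1 and 2 keep their numbers from Oban (2026); all other numbering is local.

| Result | Statement in brief | Status |
|---|---|---|
| Proposition 1 | a gain above $v$ forces independence | new to our knowledge |
| Theorem 1 | phase transition of the optimum | Oban (2026); simpler proof, stronger conclusion |
| Proposition 2 | all optimal partitions | partly conjectured by Chakravarti et al (2019); threshold seen numerically by Oban (2026) |
| Theorem 2 | whitening gives the Bayes split | Oban (2026); restriction $m\le\sigma_s$ removed |

## 2 Related work

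**The phase transition.** The only earlier proof of Theorem 1 that we know is in Oban (2026, Appendix A.3); Section 5 compares the two. The closest prior result is Theorem 3 of Chakravarti et al (2019), which treats the same mixture with the two centres *constrained to be opposite*. It gives one sufficient condition for the semantic split and one for the nuisance split. The authors conjecture that both remain valid without the constraint, and Proposition 2 confirms this.

**Principal points and one-bit quantisation.** The basic geometry of optimal partitions is classical (Pollard 1981; Flury 1990; Graf and Luschgy 2000). Uniqueness on the line was studied by Kieffer (1983) for log-concave densities and by Yamamoto and Shinozaki (2000) for location mixtures, and we claim no novelty for the one-dimensional part of Proposition 2. Bhadane and Wagner (2022) reduce the multivariate problem to projections. They also show that an oblique split of two independent Laplace coordinates beats both axis splits, so independence alone does not exclude a tilt.

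**Conditioning on one factor.** Freezing one factor of a product measure and splitting the variance is a standard device, familiar from the tensorisation of maximal correlation and of variance (Witsenhausen 1975; Efron and Stein 1981). We borrow it. Here the inequality needed on each slice comes from the optimality of the partition itself.

## 3 Setting

Let $u$ be a unit vector in $\mathbb R^d$, $d\ge2$, and let

$$H=Su+\eta,\qquad S=mZ+\varepsilon_s .$$

The fine label $Z$ is uniform on $\{-1,1\}$, $\varepsilon_s\sim\mathcal N(0,\sigma_s^2)$, and $\eta\sim\mathcal N(0,\Sigma_n)$ lies in $u^\perp$. The three are independent and $m,\sigma_s>0$. Put $v=m^2+\sigma_s^2$ and $\lambda=\lambda_{\max}(\Sigma_n)>0$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Since $\eta$ is independent of $(S,Z)$, the Bayes rule is $\operatorname{sign}S$, with error $\Phi(-m/\sigma_s)$.

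A partition $\{B,B^c\}$ has indicator $C=\mathbf 1_B(H)$ and mass $p=\mathbb EC\in(0,1)$. Its fine-label error $e$ is the smaller of $P(2C-1\ne Z)$ and $P(2C-1=Z)$. As $H$ is centred, the cell means are $\mu_1=\mathbb E[HC]/p$ and $\mu_0=-\mathbb E[HC]/(1-p)$. The *gain* is

$$\mathbb E\|H\|^2-\mathbb E\|H-\mu_C\|^2=p\|\mu_1\|^2+(1-p)\|\mu_0\|^2=\frac{\|\mathbb E[HC]\|^2}{\operatorname{Var}C}.$$

A partition is *optimal* if it attains the supremum $G$ of the gains. Thus, by definition,

$$\|\mathbb E[HC]\|^2\le G\operatorname{Var}C\quad\text{for every }\{0,1\}\text{-valued function }C\text{ of }H,\tag{1}$$

with equality for an optimal partition. For constant $C$ both sides vanish.

Like the original proof, we start from two elementary facts.

**The nuisance split gains $2\lambda/\pi$.** If $w$ is a unit leading eigenvector of $\Sigma_n$, the split by the sign of $w^\top H$ has cell means $\pm\sqrt{2\lambda/\pi}\,w$. Hence $G\ge2\lambda/\pi$.

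**An optimal partition is a pair of half-spaces with normal parallel to $\mathbb E[HC]$**, up to null sets. Indeed, $G>0$ gives $\mu_1\ne\mu_0$. Almost every point lies in the cell of a nearest mean, since otherwise reassignment would lower the distortion. The bisecting hyperplane has no mass, because $(\mu_1-\mu_0)^\top H$ is non-constant and every non-constant projection of $H$ has a density.

## 4 Theory

### 4.1 A large gain forces independence

The definition of the gain and inequality (1) apply to any centred vector with finite second moment, and the next result needs no Gaussian assumption.

**Proposition 1 (Exact independence).** *Let $H=Su+\eta$ be centred with finite second moment, where $\eta\in u^\perp$ is independent of $(S,Z)$ and $\operatorname{Var}S=v$. If $G>v$, the indicator $C=\mathbf 1_B(H)$ of every optimal partition is independent of $(S,Z)$.*

*Proof.* For fixed $s$, the slice $C_s=\mathbf 1_B(su+\eta)$ is a function of $\eta$, hence of $H$. So (1) gives $\|\mathbb E[\eta C_s]\|^2\le G\operatorname{Var}C_s$. Averaging over the law of $S$, by independence and Jensen's inequality,

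$$\|\mathbb E[\eta C]\|^2\le G\;\mathbb E\operatorname{Var}(C\mid S).$$

By Cauchy–Schwarz,

$$\mathbb E[SC]^2=\operatorname{Cov}\big(S,\mathbb E[C\mid S]\big)^2\le v\,\operatorname{Var}\mathbb E[C\mid S].$$

The left sides add up to

$$\|\mathbb E[HC]\|^2=G\operatorname{Var}C=G\;\mathbb E\operatorname{Var}(C\mid S)+G\operatorname{Var}\mathbb E[C\mid S].$$

Since $G>v$, this forces $\operatorname{Var}\mathbb E[C\mid S]=0$. As $\eta$ is independent of $(S,Z)$, we conclude that $P(C=1\mid S,Z)=\mathbb E[C\mid S]$ is constant. ■

### 4.2 The phase transition

**Theorem 1 (Phase transition; Oban 2026).** *In the model of Section 3, each optimal partition consists of two half-spaces. Its unit normal $\theta$ and error $e$ obey*

*(i)* $(u^\top\theta)^2\le \pi v/(2\lambda)$;

*(ii)* $e\ge\tfrac12-\sqrt{\pi/6}\;m\sqrt v/\lambda$ *if* $\lambda\ge\pi v$;

*(iii) the excess over the Bayes error is at least* $\tfrac12-\Phi(-m/\sigma_s)-\sqrt{\pi/6}\;m\sqrt v/\lambda$ *if* $\lambda\ge\pi v$.

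*In particular $|u^\top\theta|=O(\lambda^{-1/2})$ and $\tfrac12-e=O(\lambda^{-1})$. More strongly,*

$$u^\top\theta=0\quad\text{and}\quad e=\tfrac12\qquad\text{whenever }\lambda>\pi v/2.\tag{2}$$

*Proof.* Section 3 gives the half-spaces, with $\theta$ parallel to $\mathbb E[HC]$. If $\lambda\le\pi v/2$, the bound in (i) is at least 1, and (ii) and (iii) assert nothing. Otherwise $G\ge2\lambda/\pi>v$, so $C$ is independent of $(S,Z)$ by Proposition 1. Hence $u^\top\mathbb E[HC]=\mathbb E[SC]=0$ and $e=\tfrac12$. This is (2), which implies (i)–(iii). ■

The proof of the main theorem is now complete. The rest of this section goes beyond it.

### 4.3 The exact threshold

Let $q_s=\mathbb E|S|$. The semantic split $\operatorname{sign}(u^\top H)$ has cell means $\pm q_su$ and gain $q_s^2$. Using the Gaussian form of the noise, one can show that the axis splits are the only contenders.

**Proposition 2 (All optimal partitions).** *In the model of Section 3, a partition whose mean difference $\mu_1-\mu_0$ has unit direction $\theta$ gains at most*

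$$a^2q_s^2+(1-a^2)\,\frac{2\lambda}\pi,\qquad a=u^\top\theta.\tag{3}$$

*Hence $G=\max\{q_s^2,2\lambda/\pi\}$. For $\lambda<\pi q_s^2/2$ the semantic split is the only optimum. For $\lambda>\pi q_s^2/2$ the optima are the sign splits along leading eigenvectors of $\Sigma_n$. At equality both kinds are optimal, and no others.*

The proof (Appendix A.2) rests on the derivatives of the folded normal mean (Lemma A.1).

That lemma also gives $v<\pi q_s^2/2$. In our notation, condition (7) of Chakravarti et al (2019) reads $\lambda<v$, and their condition (9) implies $\lambda>\pi q_s^2/2$. Both halves of their conjecture on unconstrained two-means follow.

### 4.4 Whitening at every separation

Assume that $\Sigma_n$ is non-singular on $u^\perp$. Let $\widetilde H=(vuu^\top+\Sigma_n)^{-1/2}H$ and $\kappa=m^2/v$. For $c\in[0,1)$ put $M_c=\sqrt c\,Z+\sqrt{1-c}\,N$ and $f(c)=\mathbb E|M_c|$, where $N$ is standard normal and independent of $Z$.

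**Theorem 2 (Whitening).**

*(i) $\widetilde H=(S/\sqrt v)u+\xi$, where $\xi\sim\mathcal N(0,I-uu^\top)$ is independent of $(S,Z)$. Thus $\kappa$ determines the law of $(\widetilde H,Z)$, and with it all population k-means partitions and their errors.*

*(ii) For unit $\theta$, the projection $\theta^\top\widetilde H$ is distributed as $M_c$, where $c=\kappa(u^\top\theta)^2$.*

*(iii) The semantic split of $\widetilde H$ gains $f(\kappa)^2>2/\pi$. A partition with mean difference orthogonal to $u$ gains at most $2/\pi$. The only unit vectors maximising $(\mathbb E|\theta^\top\widetilde H|)^2$ are $\pm u$.*

*(iv) For all $m,\sigma_s>0$, the semantic split is the unique optimal partition of $\widetilde H$, and it attains the Bayes error.*

Oban (2026) proves (iv) for $m\le\sigma_s$, through log-concavity and Kieffer's theorem, and checks it numerically beyond that range. Here it is the case $v=\lambda=1$ of Proposition 2 (Appendix A.3).

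## 5 Discussion

**What the proof removes.** After the two shared facts of Section 3, the original proof of Theorem 1 takes five steps:

1. a variance bound along $u$, which limits the tilt;
2. the Gaussian law of $\theta^\top H$ given $Z$;
3. the least error of a threshold between two Gaussians;
4. a second variance bound, along $\theta$, which with step 1 bounds the conditional variance from below;
5. a linear bound on $\Phi$, which produces the constant $\sqrt{\pi/6}$.

Proposition 1 replaces these by one variance decomposition, and the claims about the normal and the error both follow from the resulting independence. No error probability is estimated, and no quantisation problem is solved, even on the line.

**What the proof explains.** Gaussianity enters the independence statement only through the gain $2\lambda/\pi$ of one competing split. Any independent nuisance that admits a split of gain above $v$ makes the optimum blind to the label, whatever the number, weights and shapes of the subclasses along $u$. The strict inequality is needed in this generality. If $S$ and $\eta$ are independent uniform signs on the two axes of the plane, Cauchy–Schwarz bounds every gain by $1=v$, and the split by $S$ attains it.

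**Scope.** All results concern global population optima with two clusters. They do not address finite samples, local optima of Lloyd's algorithm, or how well the model describes trained encoders.

## 6 Conclusion

An optimal partition must do at least as well as each of its own slices. Once its gain exceeds the variance of an independent coordinate, this forces it to be independent of that coordinate. The phase-transition theorem follows, with exact values in place of its rates and with the threshold $\pi v$ halved.

## Appendix A. Proofs of the further results

Theorem 1 uses nothing from this appendix. For $x,y\ge0$ define

$$F(x,y)=\big(\mathbb E|\sqrt x+\sqrt y\,N|\big)^2 .$$

This function is continuous and homogeneous of degree one, and $F(0,y)=2y/\pi$. By the symmetry of $N$, $q_s^2=F(m^2,\sigma_s^2)$ and $f(c)^2=F(c,1-c)$.

### A.1 One lemma

**Lemma A.1.** *For $y>0$, the function $\sqrt{F(\cdot,y)}$ is concave on $[0,\infty)$. For $x,y>0$,*

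$$\partial_yF<\frac2\pi<\partial_xF<1 .$$

*Consequently $f$ is strictly increasing and $q_s^2>2v/\pi$.*

*Proof.* For $z\ge0$ let $L(z)=\mathbb E|z+N|$. Then $L'(z)=2\int_0^z\varphi$ and $L=zL'+2\varphi$. Put $r=z^2$ and $R(r)=L(z)^2$, so that $F(x,y)=yR(x/y)$.

The derivative of $\sqrt R$ in $r$ is $z^{-1}\int_0^z\varphi$, which decreases. This proves concavity. At $r=x/y$,

$$\partial_xF=R'=LL'/z,\qquad \partial_yF=R-rR'=2\varphi L,$$

and both tend to $4\varphi(0)^2=2/\pi$ as $r\to0$.

For $z>0$ we have $L'(z)<2\varphi(0)z=zL(0)\le zL(z)$, so $(\varphi L)'=\varphi\,(L'-zL)<0$. Thus $R-rR'$ has negative derivative, which gives $\partial_yF<2/\pi$. That derivative is $-rR''$, so $R'$ is strictly increasing, which gives $\partial_xF>2/\pi$. Since $R(r)\le\mathbb E(z+N)^2=r+1$ for all $r$, the strictly increasing $R'$ never reaches 1.

Finally, $(f^2)'=\partial_xF-\partial_yF>0$ on $(0,1)$, and so $q_s^2=vf(\kappa)^2>vf(0)^2=2v/\pi$. ■

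### A.2 Proposition 2

Both cell means are multiples of $\mathbb E[HC]$, so they can be written as $(t\pm h)\theta$ with $h>0$. Put $W=\theta^\top H$. Sending each point to the nearer mean does not raise the distortion, so the gain $g$ of the partition satisfies

$$g\le\mathbb EW^2-\mathbb E\big(|W-t|-h\big)^2=2h\,\mathbb E|W-t|-h^2-t^2\le\big(\mathbb E|W-t|\big)^2-t^2 .$$

Let $b=\theta^\top\Sigma_n\theta\le(1-a^2)\lambda$ and $y=a^2\sigma_s^2+b$. Then $W$ is distributed as $amZ+\sqrt y\,N$, and $y>0$ because $W$ is non-constant. By the concavity in Lemma A.1,

$$\mathbb E|W-t|=\mathbb E\sqrt{F\big((amZ-t)^2,y\big)}\le\sqrt{F(a^2m^2+t^2,y)} .$$

The derivative bounds and homogeneity now give

$$\begin{aligned}
g&\le F(a^2m^2+t^2,y)-t^2\\
&\le F(a^2m^2,\,a^2\sigma_s^2+b)&&\text{(strictly, unless }t=0)\\
&\le a^2q_s^2+2b/\pi&&\text{(strictly, unless }a=0\text{ or }b=0)\\
&\le a^2q_s^2+(1-a^2)\,2\lambda/\pi&&\text{(strictly, unless }b=(1-a^2)\lambda).
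\end{aligned}$$

For $a=0$ the third line is the identity $F(0,b)=2b/\pi$. This proves (3). The axis splits attain $q_s^2$ and $2\lambda/\pi$, so $G$ is the larger of the two.

An optimal partition is the split at $W=t$, by Section 3, and it has equality in every line. Hence $t=0$, and one of two cases holds. Either $a=0$ and $b=\lambda$, so that $\theta$ is a leading eigenvector of $\Sigma_n$; or $b=0$ and $a^2=1$, so that $\theta=\pm u$. Comparing the two gains decides which of these are optimal. ■

### A.3 Theorem 2

The whitening map acts as $v^{-1/2}$ on the line through $u$ and as $\Sigma_n^{-1/2}$ on $u^\perp$, and $S/\sqrt v=\sqrt\kappa\,Z+\sqrt{1-\kappa}\,\varepsilon_s/\sigma_s$. This gives (i).

With $a=u^\top\theta$, the law of $\theta^\top\widetilde H$ given $Z$ is normal with mean $a\sqrt\kappa\,Z$ and variance $a^2(1-\kappa)+1-a^2=1-a^2\kappa$. This gives (ii).

By (i), $\widetilde H$ follows the model of Section 3 with $v=\lambda=1$ and $q_s=f(\kappa)$. Lemma A.1 gives $f(\kappa)^2>2/\pi$. The second claim of (iii) is (3) at $a=0$, and the third follows from (ii) because $f$ is strictly increasing.

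Since $1<\pi f(\kappa)^2/2$, Proposition 2 makes the semantic split the unique optimum. That split is $\operatorname{sign}S$, the Bayes rule, which proves (iv). ■
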